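# Gap-free Bounds for Bandits with Martingale Noise: the Iterated-Logarithm Price of Unknown Second Moments

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the $N$-armed bandit in which every action has a fixed conditional mean loss, the noise is a martingale difference, and the conditional second moment of the loss of action $k$ is at most $\sigma_k^2$. Let $V=\sum_k\sigma_k^2$. For nonnegative losses we give an index strategy that uses neither the $\sigma_k$ nor the horizon $T$ and has expected excess risk at most $(\sqrt{2\ln(2+\ln N)}+22)\sqrt{V/T}$. The iterated logarithm cannot be removed. For large $N$ and $T\ge N\ln N$, every strategy, even one that knows $V$ and $T$, has worst-case excess risk at least $0.76\sqrt{V\ln\ln N/T}$ in this model. The factor disappears when the $\sigma_k$ are equal or known up to a common multiple. The upper bound extends to signed losses, given a known bound on the second moment of their negative part.

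## 1. INTRODUCTION

In the multi-armed bandit problem a forecaster repeatedly selects one of $N$ actions and sees only the loss of the selected action. The excess risk at time $T$ is the average loss incurred minus the smallest mean loss of an action. A bound on this risk is called gap-free if it does not involve the differences between the mean losses.

Juditsky, Nazin, Tsybakov and Vayatis (2008) studied such bounds in a model where the conditional means are fixed, but the losses may be unbounded, dependent and not identically distributed. For nonnegative losses with conditional second moments at most a known $\sigma^2$, they proved
$$\mathbb E(\Phi_T)-a_{\min}\le 2\sigma\,\frac{\sqrt{(T+1)N\ln N}}{T},\tag{1}$$
where $\Phi_T$ is the average loss and $a_{\min}$ is the smallest mean. For signed losses they required an exponential moment and lost a further factor $\ln T$.

Later work improved (1) in two directions. The first removes $\ln N$ and gives the order $\sigma\sqrt{N/T}$. This was done for bounded losses by Audibert and Bubeck (2009) and Zimmert and Seldin (2021), and in heavy-tailed models by Wei and Srivastava (2021) and Huang et al. (2022). These bounds charge every action for the largest second moment. The second direction replaces $N\sigma^2$ by a sum $V$ of action-wise second moments or variances, but keeps a factor $\sqrt{\ln N}$ or $\sqrt{\ln T}$; see Audibert et al. (2009), Bubeck et al. (2018) and Ito (2021).

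We ask whether both improvements can be had at once in the model of Juditsky et al. (2008), when the action-wise bounds are unknown. For nonnegative losses and $T\ge N(1+\ln N)$, we show that the minimax risk for a given $V$ has the exact order $\sqrt{V\ln(2+\ln N)/T}$. As $N\to\infty$, our upper and lower bounds differ by a factor less than $1.84$. The upper bound holds at every horizon for a single strategy that needs no moment information. With a common known bound $\sigma$, it also covers signed losses, without exponential moments and without logarithmic factors.

Section 2 describes the model, Section 3 states the bounds, and Section 4 defines the strategy. All proofs are in Appendix A.

## 2. STATEMENT OF THE PROBLEM

The actions are $1,\dots,N$, with $N\ge2$. At time $t=1,2,\dots$ a strategy selects an action $x_t$, using past observations and possibly independent randomization, and observes a loss $\eta_t$. Put
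$$\Phi_T=\frac1T\sum_{t=1}^T\eta_t,\qquad \mathcal F_t=\sigma\{x_1,\dots,x_t;\eta_1,\dots,\eta_t\}.$$
We write $y_+=\max\{y,0\}$ and $y_-=\max\{-y,0\}$. The following conditions are assumed almost surely, for all $t$ and $k$.

**A1.** $\mathbb E\{\eta_t\mid\mathcal F_{t-1},x_t=k\}=a_k$, where the numbers $a_k$ are unknown.

**A2.** $\mathbb E\{\eta_t^2\mid\mathcal F_{t-1},x_t=k\}\le\sigma_k^2$, where the numbers $\sigma_k\in(0,\infty)$ are unknown.

**A3.** $\mathbb E\{(\eta_t)_-^2\mid\mathcal F_{t-1},x_t=k\}\le\tau^2$, where $\tau\ge0$ is known.

The case $\tau=0$ is that of nonnegative losses. If a common bound $\sigma\ge\max_k\sigma_k$ is known, then A3 holds with $\tau=\sigma$ for losses of any sign. Adaptation to an unknown scale has a cost in the absence of one-sided information of some kind; see Hadiji and Stoltz (2023), Genalti and Metelli (2026), and Do and Nguyen (2026).

Let $a_{\min}=\min_k a_k$. The quantity to be bounded is $\mathbb E(\Phi_T)-a_{\min}$. Our strategy takes as input a probability vector $w$ with positive entries, by default $w_k=1/N$. Define
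$$v_k=\sigma_k^2+\tau^2,\qquad V=\sum_{k=1}^Nv_k,\qquad \pi_k=\frac{v_k}V,\qquad K=\sum_{k=1}^N\pi_k\ln\frac{\pi_k}{w_k}.\tag{2}$$
Thus $K$ is the Kullback divergence of the profile of second moments from $w$. For the default weights, $0\le K\le\ln N$.

To discuss optimality, fix positive numbers with $\sigma^2\le V\le N\sigma^2$. Let $\mathcal C(\sigma,V)$ be the class of environments satisfying A1–A3 with $\tau=0$ and with some $\sigma_k\le\sigma$ such that $\sum_k\sigma_k^2=V$. Since the $\sigma_k$ are upper bounds and may be enlarged, requiring $\sum_k\sigma_k^2\le V$ gives the same class. Put
$$\mathcal R_T(\sigma,V)=\inf_{\text{strategies}}\ \sup_{\mathcal C(\sigma,V)}\{\mathbb E(\Phi_T)-a_{\min}\},\qquad r=\frac{N\sigma^2}V\in[1,N].$$
The strategies in this infimum may depend on $\sigma$, $V$ and $T$. The value $r=1$ corresponds to a common bound for all actions. The value $r=N$ corresponds to a constraint on the sum alone.

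## 3. RESULTS

**Theorem 1.** Let A1–A3 hold, and let the actions be selected by the strategy of Section 4, whose only inputs are $\tau$ and $w$. Then, for every $T\ge1$,
$$\mathbb E(\Phi_T)-a_{\min}\le\Big(\sqrt{2\ln(2+K)}+22\Big)\sqrt{\frac VT}.\tag{3}$$

**Theorem 2.** For every $\varepsilon>0$ there is $r_0$, depending only on $\varepsilon$, such that whenever $r_0\le r\le N$ and $T\ge N\ln r$,
$$\mathcal R_T(\sigma,V)\ge\Big(\frac4{3\sqrt3}-\varepsilon\Big)\sqrt{\frac{V\ln\ln r}T}.\tag{4}$$

Together these theorems give the order of the minimax risk for all values of $r$.

**Corollary 1.** There is an absolute constant $c>0$ such that, for all $N\ge2$, $1\le r\le N$ and $T\ge N(1+\ln r)$,
$$c\sqrt{\frac{V\ln(2+\ln r)}T}\le\mathcal R_T(\sigma,V)\le\Big(\sqrt{2\ln(2+\ln r)}+22\Big)\sqrt{\frac VT}.$$
The upper bound is attained with $\tau=0$ and the default weights. As $r\to\infty$, the ratio of $\mathcal R_T(\sigma,V)$ to $\sqrt{V\ln\ln r/T}$ eventually lies in $[0.76,\,1.42]$, uniformly in these $N$ and $T$.

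*Remark 1.* In the setting of (1), take $\sigma_k=\sigma$, $\tau=0$ and the default weights. Then $K=0$, and (3) is at most $24\,\sigma\sqrt{N/T}$, with $\sigma$ unknown. For signed losses and known $\sigma$, the choice $\tau=\sigma$ gives $33\,\sigma\sqrt{N/T}$ under A1 and A2 alone. Both theorems of Juditsky et al. (2008) are therefore improved in order. The constant $22$ is not optimized, and for equal $\sigma_k$ the bound (1) is numerically smaller unless $N$ is extremely large. When $\tau=0$ and a few actions carry most of $V$, the gain over (1) is of order $\sqrt N$ or more.

*Remark 2.* Suppose that the losses are nonnegative and the $\sigma_k$ are known up to a common multiple. Then $w=\pi$ gives the bound $24\sqrt{V/T}$. Hence the iterated logarithm in (4) is the cost of not knowing how $V$ is divided among the actions. It is not a small-sample effect, since (4) holds for all large $T$.

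*Remark 3.* In the environments used for Theorem 2 the successive losses of an action are independent, but their law depends on how often the action has been used. The theorem makes no claim about identically distributed losses. We do not determine the exact leading constant of $\mathcal R_T$.

The closest earlier bounds that we know of are the following.

- For nonnegative losses, the proof of (1) gives the order $\sqrt{V\ln N/T}$ if the algorithm is tuned with $V$.
- Bubeck et al. (2018) obtain the analogous second-order bound for bounded adversarial losses. Putta and Agrawal (2022) give scale-free bounds with further logarithmic factors.
- For adversarial losses in $[0,1]$ with at most $s$ nonzero coordinates, Kwon and Perchet (2016) obtain $\sqrt{s\ln(N/s)/T}$. Their ratio $N/s$ plays the role of our $r$.
- For bounded i.i.d. losses, the analysis of Audibert et al. (2009) yields a leading term $\sqrt{V\ln T/T}$ with centered variances.
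- Zhang (2026) removes the logarithm from first-order bounds for losses in $[0,1]$. These depend on the loss of the best action rather than on $V$.

Some of these results cover adversarial means or centered variances, which Theorem 1 does not. For nonnegative losses under A1–A2, it replaces the logarithm in the bounds based on $V$ by an iterated logarithm, and Theorem 2 shows that no further reduction in order is possible. We claim no novelty for the order $\sigma\sqrt{N/T}$ in the case of equal moments.

## 4. DEFINITION OF THE STRATEGY

The strategy selects the action with the smallest optimistic index. Let $n_k(t)$ be the number of uses of action $k$ before time $t$, and let $\eta_{k,i}$ be its $i$th observed loss. Put $q_{k,i}=(\eta_{k,i})_+^2+\tau^2$ and, with sums over $1\le i\le n_k(t)$,
$$S_k(t)=\sum_i\eta_{k,i},\qquad Q_k(t)=\sum_iq_{k,i},\qquad M_k(t)=\Big(\sum_i\frac{q_{k,i}}{\sqrt i}\Big)^{2/3}.$$
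The actions share a common scale
$$R(t)=t^{1/4}M(t)^{3/4},\qquad M(t)=\sum_{k=1}^NM_k(t).$$
Let $\ell(y)=\ln(1+|\ln y|)$ for $y>0$. The algorithm is as follows.

1. For $t=1,\dots,N$, select $x_t=t$.
2. For $t>N$:
   - (a) for each $k$, compute the width
$$D_k(t)=\sqrt{2Q_k(t)\,\ell\!\left(\frac{\sqrt{Q_k(t)}}{w_kR(t)}\right)}+7R(t)\frac{M_k(t)}{M(t)},\tag{5}$$
with $D_k(t)=0$ if $Q_k(t)=0$;
   - (b) select the smallest $k$ minimizing $I_k(t)=\big(S_k(t)-D_k(t)\big)/n_k(t)$;
   - (c) observe the loss and update the statistics of the selected action.

A step takes $O(N)$ operations. The decisions are unchanged if the losses and $\tau$ are multiplied by the same positive number.

The second term of (5) divides an exploration budget $7R(t)$ among the actions according to their observed noise. The first term is a boundary of iterated-logarithm type. Its argument compares the scale $\sqrt{Q_k(t)}$ with the share $w_kR(t)$ of the common scale, which is why no $\ln\ln T$ appears in (3).

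Several ingredients are borrowed. Widths that depend on the other actions were used by Lattimore (2018). Lemma 1 below applies the mixture method of Robbins and Siegmund (1970), see also Howard et al. (2021), to a supermartingale of the type studied by Delyon (2009). Summation over times of last use appears in Simchi-Levi et al. (2022), and our comparison of sums with integrals follows Auer et al. (2002a). The lower bound combines two known devices: hiding part of a mean in rare large values, as in Bubeck et al. (2013), and adding error probabilities over disjoint time scales, which goes back to Farrell (1964).

## Appendix A. PROOFS

We use two properties of $\ell$:
$$\ell(yy')\le\ell(y)+\ell(y'),\qquad 4\ell(y)^2\le4|\ln y|\le3\max\{y,1/y\}^{1/2}.\tag{A.1}$$
The second follows from $\ln(1+z)\le\sqrt z$ and $\ln z\le(2/e)\sqrt z$.

**Lemma 1.** Fix an action $k$ and a number $c>0$. There is a random variable $\zeta\ge5$ with $(\mathbb E\zeta^8)^{1/2}\le807$ such that, almost surely for all $t$,
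$$S_k(t)-n_k(t)a_k\le\sqrt{Q_k(t)}\,\Big(\sqrt{2\ell\big(\sqrt{Q_k(t)}/c\big)}+\zeta\Big).$$
The right side is read as zero when $Q_k(t)=0$.

*Proof.* Write $X=S_k(t)-n_k(t)a_k$ and $Q=Q_k(t)$. If $Q=0$ and $n_k(t)>0$, then $\tau=0$, the observed losses vanish and $a_k\ge0$. Hence $X\le0$ whenever $Q=0$.

For all real $y$ we have $\exp(y-y_+^2/2)\le1+y+y_-^2/2$. So A1 and A3 give, for $\lambda>0$,
$$\mathbb E\big\{e^{\lambda\eta_t-\lambda^2(\eta_t)_+^2/2}\mid\mathcal F_{t-1},x_t=k\big\}\le e^{\lambda a_k+\lambda^2\tau^2/2}.$$
Thus $\exp(\lambda X-\lambda^2Q/2)$ is a supermartingale starting at $1$. The same is true of the mixture
$$W_t=\int_{\mathbb R}e^{\lambda_yX-\lambda_y^2Q/2}f(y)\,dy,\qquad\lambda_y=\frac{e^{-y}}c,$$
with the probability density
$$f(y)=\frac1{2(1+|y|)\,(1+\ln(1+|y|))^2}.$$
By the maximal inequality for nonnegative supermartingales, $\omega=\ln\sup_tW_t\ge0$ satisfies $\mathbb P(\omega>z)\le e^{-z}$.

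Suppose that $Q>0$. Put $u=\ln(\sqrt Q/c)$, $b=\sqrt{2\ln(1+|u|)}$ and $s=X/\sqrt Q$, and assume that $z=s-b>5$. For $y=u-\ln s+h$ with $0\le h\le1/s$, we have $\lambda_y=se^{-h}/\sqrt Q$. Therefore
$$\lambda_yX-\frac{\lambda_y^2Q}2=\frac{s^2}2\big(1-(1-e^{-h})^2\big)\ge\frac{s^2-1}2.$$
For these $y$ we also have $|y|\le|u|+s$. It follows that
$$1+|y|\le e^{b^2/2}(1+s),\qquad1+\ln(1+|y|)\le1+\frac{b^2}2+s\le(1+s)^2.$$
Integrating over this interval of length $1/s$ gives
$$\omega\ge\frac{s^2-b^2-1}2-\ln2-6\ln(1+s).$$
Now $(s^2-b^2)/2=z^2/2+zb$ and $6\ln(1+s)\le6\ln(1+z)+b$, so
$$\omega\ge\frac{z^2-1}2-\ln2-6\ln(1+z).$$
The right side is positive at $z=5$ and has derivative at least $4$ on $[5,\infty)$. Hence $z\le\zeta:=5+\omega/4$, which is also true if $z\le5$. Finally, $\zeta\le5e^{\omega/20}$ gives $\mathbb E\zeta^8\le5^8/0.6<807^2$. □

**Lemma 2.** The ratio $R(t)/t^{1/4}$ is nondecreasing, and $\sum_k\sqrt{Q_k(t)}\le R(t)$. Moreover, with $Y=\sum_kQ_k(T+1)/\pi_k$,
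$$\mathbb E R(T)^2\le2VT,\qquad\mathbb EY\le VT.$$

*Proof.* Each $M_k(t)$ is nondecreasing, which gives the first claim. The definitions imply
$$Q_k(t)\le\sqrt{n_k(t)}\,M_k(t)^{3/2}.\tag{A.2}$$
By Hölder's inequality, $\sum_k\sqrt{Q_k}\le\sum_kn_k^{1/4}M_k^{3/4}\le t^{1/4}M^{3/4}=R(t)$.

The action $x_t$ and the counts $n_k(t)$ are $\mathcal F_{t-1}$-measurable. Hence A2 yields
$$\mathbb EQ_k(T+1)\le v_k\,\mathbb En_k(T+1),\qquad \mathbb EM_k(T)^{3/2}\le v_k\,\mathbb E\sum_{i\le n_k(T)}i^{-1/2}\le2v_k\,\mathbb E\sqrt{n_k(T)}.$$
The first inequality gives $\mathbb EY\le VT$. Hölder's inequality also gives $M^{3/2}\le\sqrt V\sum_kM_k^{3/2}/\sqrt{v_k}$. Consequently,
$$\mathbb ER(T)^2=\sqrt T\,\mathbb EM(T)^{3/2}\le2\sqrt{VT}\;\mathbb E\sum_k\sqrt{v_kn_k(T)}\le2VT.\qquad\square$$

### A.1 Proof of Theorem 1

Fix $T$ and put $\bar R=\sqrt{2VT}$ and $\xi=R(T)/\bar R$. By Lemma 2, $\mathbb E\xi^2\le1$. Let $*$ denote an action with mean $a_{\min}$, and take $\zeta$ from Lemma 1 for this action with $c=w_*\bar R$.

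*Step 1: the index of the best action.* We claim that for $N<t\le T$,
$$I_*(t)-a_{\min}\le g(t):=\frac{\bar R}{1372\,t}\Big[\zeta^4\xi\Big(\frac tT\Big)^{1/4}+81(1+\xi^2)\Big(\frac tT\Big)^{1/8}\Big].\tag{A.3}$$
Write $n$, $S$, $Q$ for the statistics of action $*$ at time $t$. If $Q=0$, the left side is nonpositive by Lemma 1. Otherwise put
$$u=R(t)/\bar R,\qquad\rho=R(t)/t,\qquad\theta=\zeta+\sqrt{2\ell(u)}.$$
Lemma 1 and (A.1) give
$$S-na_{\min}\le\sqrt{2Q\,\ell\big(\sqrt Q/(w_*R(t))\big)}+\theta\sqrt Q.$$
Apply $\alpha^{3/4}\beta^{1/4}\le3\alpha/4+\beta/4$ with $\alpha=\frac{28}3(Q^2/(n\rho))^{1/3}$ and $\beta=(\frac3{28})^3\theta^4n\rho$. This gives
$$\theta\sqrt Q\le7\Big(\frac{Q^2}{n\rho}\Big)^{1/3}+\frac{27\,\theta^4n\rho}{256\cdot343}.$$
By (A.2) and the identity $\rho^{-1/3}=R(t)/M(t)$, the first term on the right is at most $7R(t)M_*(t)/M(t)$. Thus
$$I_*(t)-a_{\min}\le\frac{27\,\theta^4\rho}{256\cdot343}.$$
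Convexity gives $\theta^4\le\frac{64}{27}\zeta^4+64\cdot4\ell(u)^2$. Using (A.1) and $\rho=\bar Ru/t$, we obtain
$$I_*(t)-a_{\min}\le\frac{\bar R}{1372\,t}\Big[\zeta^4u+81\max\{u^{1/2},u^{3/2}\}\Big].$$
Lemma 2 gives $u\le\xi(t/T)^{1/4}$, and (A.3) follows.

The function $g$ is nonnegative and nonincreasing. Since $\sum_{t\le T}t^{-3/4}\le4T^{1/4}$ and $\sum_{t\le T}t^{-7/8}\le8T^{1/8}$, the Cauchy–Schwarz inequality yields
$$\mathbb E\sum_{t=1}^Tg(t)\le\frac{4\cdot807+81\cdot2\cdot8}{1372}\,\bar R\le3.3\,\bar R.\tag{A.4}$$

*Step 2: decomposition at the times of last use.* For each action used by time $T$, let $t_k\le T$ be the last time at which it is used. Sums over $k$ below run over these actions. If $t_k>N$, then $I_k(t_k)\le I_*(t_k)$, so
$$S_k(t_k)-n_k(t_k)a_{\min}\le n_k(t_k)g(t_k)+D_k(t_k).$$
If $t_k\le N$, then $n_k(t_k)=0$ and the same inequality holds with $D_k(t_k)=0$.

Every use of action $k$ occurs at a time $t\le t_k$, where $g(t)\ge g(t_k)$. Therefore
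$$\sum_{t=1}^T(\eta_t-a_{\min})\le\sum_{t=1}^Tg(t)+\sum_kD_k(t_k)+\sum_k(\eta_{t_k}-a_{\min}).\tag{A.5}$$
By A3, $a_{\min}\ge-\tau$. Hence $\eta_{t_k}-a_{\min}\le(\eta_{t_k})_++\tau\le\sqrt{2Q_k(T+1)}$. The Cauchy–Schwarz inequality with weights $\pi_k$ now gives
$$\sum_k(\eta_{t_k}-a_{\min})\le\sqrt{2Y}.\tag{A.6}$$

*Step 3: the sum of the widths.* Put $U=R(T)$ and $s_k=\sqrt{Q_k(t_k)}$. Actions with $s_k=0$ contribute nothing, so we may assume $U>0$. The statistics $M_l$ and $Q_l$ are nondecreasing in time. With Lemma 2, this gives
$$\sum_{l:\,t_l\le t_k}M_l(t_l)\le M(t_k)\le M(T),\qquad\sum_{l:\,t_l\le t_k}s_l\le R(t_k)\le U.\tag{A.7}$$

Consider the second term of (5), and arrange the actions in increasing order of $t_k$. The first part of (A.7) gives
$$7\sum_k\frac{t_k^{1/4}M_k(t_k)}{M(t_k)^{1/4}}\le7\,T^{1/4}\int_0^{M(T)}y^{-1/4}dy=\frac{28}3U.\tag{A.8}$$

For the first term of (5), put $y_k=s_k/(w_kU)$. By (A.1),
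$$s_k\sqrt{\ell\big(s_k/(w_kR(t_k))\big)}\le s_k\sqrt{\ell\big(U/R(t_k)\big)}+s_k\sqrt{\ell(y_k)}.$$
The function $y\mapsto\ell(U/y)$ decreases on $(0,U]$. So the second part of (A.7) and Jensen's inequality yield
$$\sum_ks_k\sqrt{\ell(U/R(t_k))}\le\int_0^U\!\sqrt{\ell(U/y)}\,dy=U\int_0^\infty\!\sqrt{\ln(1+z)}\,e^{-z}dz\le U\sqrt{\ln2}.$$
For $0<y\le1$ we have $y\sqrt{\ell(y)}\le y\sqrt{\ln(1/y)}\le(2e)^{-1/2}$. Hence
$$\sum_{k:\,y_k\le1}s_k\sqrt{\ell(y_k)}\le\frac U{\sqrt{2e}}.$$
To treat $y_k>1$, set $s_k=y_k=0$ for unused actions. Since $\sum_ks_k\le U$, Jensen's inequality gives
$$\sum_{k=1}^N\pi_k\ln(1+y_k)=K+\sum_{k=1}^N\pi_k\ln\frac{w_k+s_k/U}{\pi_k}\le K+\ln2.$$
By the Cauchy–Schwarz and Jensen inequalities,
$$\sum_{k:\,y_k>1}s_k\sqrt{\ell(y_k)}\le\sqrt Y\Big(\sum_{k=1}^N\pi_k\ln\big(1+\ln(1+y_k)\big)\Big)^{1/2}\le\sqrt{Y\ln(2+K)}.$$
We have $\sqrt2\,(\sqrt{\ln2}+(2e)^{-1/2})<1.8$. Combining the three estimates with (A.8),
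$$\sum_kD_k(t_k)\le\sqrt{2Y\ln(2+K)}+\Big(\frac{28}3+1.8\Big)U.\tag{A.9}$$

*Step 4: conclusion.* Take expectations in (A.5) and use (A.4), (A.6) and (A.9). By Lemma 2, $\mathbb EU\le\bar R$ and $\mathbb E\sqrt{2Y}\le\bar R$. Thus
$$T\big(\mathbb E(\Phi_T)-a_{\min}\big)\le\bar R\Big(\sqrt{\ln(2+K)}+3.3+1+\frac{28}3+1.8\Big).$$
Since $\bar R=\sqrt{2VT}$ and $15.44\sqrt2<22$, this proves (3). □

### A.2 Proof of Theorem 2

We hide one good action among bad actions of many types. The noise of the good action grows through $L$ stages, and a bad action of type $j$ imitates it until stage $j$. A strategy that abandons bad actions early then risks abandoning the good action in each of the $L$ stages.

Throughout, $o(1)$ refers to $r\to\infty$ and is uniform in $N\ge r$, $T\ge N\ln r$, $\sigma$, $V$ and the strategy.

*Step 1: parameters.* Put
$$\Lambda=\ln\ln r,\qquad m=\lfloor\Lambda-3\Lambda^{2/3}\rfloor,\qquad L=\lfloor e^{\Lambda-\Lambda^{2/3}}\rfloor,\qquad H=e^{m+2+m^{2/3}}.$$
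For large $r$ we have
$$m=(1+o(1))\Lambda,\qquad\frac HL=o(1),\qquad\frac{m^2}L=o(1),\qquad Lm^4=o(\ln r),\qquad m^{3L}\le r.$$
Define $d_0=0$ and, for $1\le j\le L$,
$$d_1=\Big\lceil\frac{3T}{2NL}\Big\rceil,\qquad d_j=d_1m^{3(j-1)},\qquad p_j=\frac{2m^3}{d_j}.$$
Since $T\ge N\ln r$, we have $d_1\ge2m^4$ for large $r$. Consequently,
$$p_j\le\frac1m,\qquad NLd_1=\Big(\frac32+o(1)\Big)T,\qquad d_L\le rd_1\le Nd_1=o(T).\tag{A.10}$$
Finally, define $\kappa$, $\Delta>0$ and $z_j$ by
$$\kappa=\frac V{(1+2/m)NLd_1}=\frac{(m+1)\Delta^2}{2m^2},\qquad z_j=\frac{m\Delta}{p_j}.$$
It follows that
$$\Delta^2=\Big(\frac43+o(1)\Big)\frac{V\Lambda}T.\tag{A.11}$$

*Step 2: the environments.* Each action has a list of independent losses, and its $n$th use reveals the $n$th entry. The lists are mutually independent. Entry $n$ belongs to stage $j$ if $d_{j-1}<n\le d_j$. Entries after $d_L$ have the same law as those of stage $L$.

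- For the *good* action, an entry of stage $i$ equals $z_i$ with probability $p_i$, and is zero otherwise.
- For an action of *type* $j$, an entry of stage $i<j$ equals $z_i$ with probability $p_i$, equals $z_j$ with probability $p_j/m$, and is zero otherwise. From stage $j$ on, an entry equals $z_j$ with probability $(1+1/m)p_j$, and is zero otherwise.

All entries of the good action have mean $m\Delta$, and all other entries have mean $(m+1)\Delta$. An entry of type $j$ lies in $[0,z_j]$, so its second moment is at most $(m+1)\Delta z_j=\kappa d_j$. In the same way, the second moments of the good action are at most $\kappa d_L$. Thus, for fixed types, A1–A3 hold with $\tau=0$. By (A.10), all these second-moment bounds are at most $\kappa rd_1\le rV/N=\sigma^2$.

We draw the types independently with probabilities
$$\mu_j=\frac{\bar d}{d_j},\qquad\bar d=\Big(\sum_{j=1}^L\frac1{d_j}\Big)^{-1}\in\big[(1-m^{-3})d_1,\ d_1\big].$$
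Fix a strategy. Let $\mathbb P$ be the law under which every action has a random type. Let $\mathbb P_{k,j}$ be this law conditioned on action $k$ having type $j$. Let $\mathbb P_k^*$ be the law under which action $k$ is good and the others have random types.

*Step 3: change of measure.* Fix $k$ and $t\le T$, and let $\nu=\nu_k(t)$ be the number of uses of action $k$ at times $1,\dots,t$. We claim that, for $1\le j\le L$,
$$\mathbb P_{k,j}(\nu\le d_j)\le\frac2m+\frac3{m^{1/3}}+\mathbb P_k^*(\nu\le d_{j-1})+H\,\mathbb P_k^*(d_{j-1}<\nu\le d_j).\tag{A.12}$$

The event $\{\nu\le n\}$ is determined by the first $n$ entries of list $k$, the other lists and the randomization of the strategy. The last two are independent of list $k$ and have the same law under both measures. It therefore suffices to compare the laws of the initial entries of list $k$.

Let $G$ be the event that none of its first $d_{j-1}$ entries equals $z_j$. Then
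$$\mathbb P_{k,j}(G^c)\le d_{j-1}p_j/m\le2/m.$$
On $G$, the probability of each of these entries under $\mathbb P_{k,j}$ is at most its probability under $\mathbb P_k^*$.

In stage $j$ we compare Bernoulli laws with parameters $p=p_j$ and $p'=(1+1/m)p\le1/2$. Under the second law, the log-likelihood ratio of one entry has mean
$$\int_p^{p'}\frac{p'-y}{y(1-y)}\,dy\le\frac p{2m^2(1-p)}$$
and variance
$$p'(1-p')\Big(\int_p^{p'}\frac{dy}{y(1-y)}\Big)^2\le\frac{(1+1/m)\,p}{m^2(1-p)^2}.$$
The stage has at most $d_j=2m^3/p$ entries, and $p\le1/m$. For $m\ge8$, the total log-likelihood ratio of the stage thus has mean at most $m+2$ and variance at most $3m$. Let $G'$ be the event that it is at most $\ln H$. Chebyshev's inequality gives $\mathbb P_{k,j}(G')\ge1-3m^{-1/3}$.

These likelihood comparisons imply
$$\mathbb P_{k,j}(\nu\le d_{j-1},\,G)\le\mathbb P_k^*(\nu\le d_{j-1})$$
and
$$\mathbb P_{k,j}(d_{j-1}<\nu\le d_j,\,G\cap G')\le H\,\mathbb P_k^*(d_{j-1}<\nu\le d_j).$$
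This proves (A.12).

*Step 4: the time needed to find the good action.* The events in the last term of (A.12) are disjoint for different $j$, and $H/L=o(1)$. Averaging over $j$ gives
$$\frac1L\sum_{j=1}^L\mathbb P_{k,j}(\nu\le d_j)\le\mathbb P_k^*(\nu\le d_L)+o(1).$$
Since $\mu_jd_j=\bar d$, the expectation under $\mathbb P$ satisfies
$$\mathbb E\,\nu_k(t)\ge\sum_{j=1}^L\mu_jd_j\,\mathbb P_{k,j}\big(\nu_k(t)>d_j\big)\ge L\bar d\,\Big(1-\mathbb P_k^*\big(\nu_k(t)\le d_L\big)-o(1)\Big).$$
Sum over $k$, using $\sum_k\nu_k(t)=t$ and $NL\bar d=(3/2+o(1))T$. Uniformly in $t\le T$, we get
$$\frac1N\sum_{k=1}^N\mathbb P_k^*\big(\nu_k(t)\le d_L\big)\ge1-\frac{2t}{3T}-o(1).$$
Among the times $t$ with $\nu_k(t)\le d_L$, at most $d_L$ are uses of action $k$. Hence
$$T-\nu_k(T)\ge\sum_{t=1}^T\mathbf 1\{\nu_k(t)\le d_L\}-d_L.$$
Taking expectations and using $d_L=o(T)$, we obtain
$$\frac1N\sum_{k=1}^N\mathbb E_k^*\big[T-\nu_k(T)\big]\ge\Big(\frac23-o(1)\Big)T.\tag{A.13}$$

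*Step 5: fixing the types.* Let $J_l$ be the type of action $l$, and put $Z_k=\sum_{l\ne k}d_{J_l}$. Since $\mathbb E\,d_{J_l}=L\bar d\le Ld_1$, the variable $Z_k$ has mean at most $NLd_1$. Its variance is at most $Nd_LLd_1\le N^2Ld_1^2$. By Chebyshev's inequality,
$$Z_k\le(1+1/m)NLd_1$$
outside an event of probability at most $m^2/L=o(1)$.

The exceptional event contributes $o(T)$ to (A.13). So there are an action $k$ and fixed types of the other actions for which the last inequality holds and
$$\mathbb E\big[T-\nu_k(T)\big]\ge\Big(\frac23-o(1)\Big)T.$$
In this environment the second-moment bounds sum to at most
$$\kappa(Z_k+d_L)\le\kappa\Big(1+\frac1m+\frac1L\Big)NLd_1\le V.$$
It therefore belongs to $\mathcal C(\sigma,V)$. By (A.11), its excess risk is
$$\frac\Delta T\,\mathbb E\big[T-\nu_k(T)\big]\ge\Big(\frac23-o(1)\Big)\Delta=\Big(\frac4{3\sqrt3}-o(1)\Big)\sqrt{\frac{V\Lambda}T}.\qquad\square$$

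### A.3 Proof of Corollary 1

On $\mathcal C(\sigma,V)$ the default weights satisfy $\pi_k/w_k=N\sigma_k^2/V\le r$. Hence $K\le\ln r$, and Theorem 1 gives the upper bound.

Theorem 2 gives the lower bound for all $r$ above an absolute constant. For the remaining values of $r$, the factor $\ln(2+\ln r)$ is bounded, and we use the following classical result. For $T\ge N\ge2$ and any strategy, there are i.i.d. losses in $\{0,1\}$ with
$$\mathbb E(\Phi_T)-a_{\min}\ge\frac1{20}\sqrt{N/T}$$
(Auer et al. (2002b), proof of Theorem 5.1; see also Bubeck and Cesa-Bianchi (2012), Section 3.3). Multiplying these losses by $\sqrt{V/N}\le\sigma$ gives an environment in $\mathcal C(\sigma,V)$ with excess risk at least $\frac1{20}\sqrt{V/T}$.

The last assertion follows from (3) and (4), since $4/(3\sqrt3)>0.76$ and $\sqrt2<1.42$. □
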